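# Sharp Dimension Thresholds for Model-free Variable Selection via Learning Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning gradients with a locally weighted pairwise loss yields a variable selection method that needs no working model. Yang, Lv and Wang (2016) studied its consistency in fixed dimension and left diverging dimension open. This article determines how fast the dimension $p$ may grow with the sample size $n$, for a fixed sparse $C^2$ regression function and covariates with a log-Lipschitz density on a cube. Consistency means exact selection together with convergence of the gradient in the weighted sample norm.

We first take the coefficient-based group Lasso with equal penalty weights, a Gaussian kernel of squared width $p$, a deterministic bandwidth, and a penalty level that may depend on the pairwise distances. It can be tuned to be consistent for all such models if and only if $p\log p=o(\log n)$. For any constant $C$, even $p^{Cp}$ observations do not suffice for selection alone with independent uniform covariates and polynomial regression functions. One adaptive reweighting step extends the range to $p=o(\log n)$. This second threshold cannot be improved by any kernel, any penalty that is nondecreasing along rays, or any symmetric nonnegative pair weights that are computed from the covariates and treat the variables alike.

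**Keywords:** diverging dimension, group Lasso, learning gradients, lower bound, reproducing kernel Hilbert space (RKHS), variable selection

## 1. Introduction

On a cube, a variable is irrelevant to a smooth regression function exactly when the corresponding partial derivative vanishes. Variables can therefore be selected by estimating the gradient, without specifying which main effects or interactions are present. Only $p$ functions have to be fitted, which makes the approach attractive when $p$ is large.

Mukherjee and Zhou (2006) estimated the gradient in an RKHS by fitting first-order Taylor expansions to pairs of nearby observations. Ye and Xie (2012) added a sparsity-inducing penalty and obtained a convergence rate whose exponent is of order $1/p$. Yang, Lv and Wang (2016) placed a group Lasso penalty on the kernel coefficients and gave estimation and selection consistency results for fixed $p$. Their Assumption A3 requires penalty weights that already separate the informative variables from the others. A quantile version appears in He, Wang and Lv (2018). Yang, Lv and Wang close by naming diverging dimension as an unresolved difficulty.

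More is known for other procedures. With a bounded number of informative variables, the local methods of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) allow $p$ of order $\log n/\log\log n$ and $\log n$, respectively. These are sufficient conditions. Comminges and Dalalyan (2012) showed that the selection problem itself remains solvable when $\log p$ is small compared with $n$. He, Wang and Lv (2021) allow diverging $p$ by abandoning the pairwise loss and differentiating a kernel ridge estimate. To our knowledge, no necessary and sufficient condition on $p$ has been obtained for the pairwise loss. Minimax arguments cannot supply one, since the obstruction comes from the loss.

In this article, we obtain two such conditions for fixed sparse $C^2$ regression functions and log-Lipschitz designs on a cube. The first concerns the estimator of Yang, Lv and Wang with equal penalty weights and a Gaussian kernel whose width has the order of a typical interpoint distance. With a deterministic bandwidth and a penalty level determined by the distances, it can achieve both selection and estimation consistency if and only if $p\log p=o(\log n)$. The positive half needs neither separating weights nor a true gradient in the RKHS. It also needs no irrepresentable condition of the kind in Zhao and Yu (2006) and Bach (2008). The negative half holds for selection alone when $p\le\frac14\log n$, and for larger $p$ when the penalty level is at least a positive power of $n$.

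The second condition describes how much can be gained by redesigning the method. Adaptive weights in the spirit of Zou (2006) give consistency whenever $p=o(\log n)$. Beyond this range, no penalty that is nondecreasing along rays gives both consistencies, even if it is chosen with knowledge of the truth. This holds for every kernel and for all symmetric nonnegative pair weights that depend only on the covariates and treat the variables alike. All these choices together are thus worth exactly a factor of order $\log\log n$ in the dimension.

Section 2 sets up the estimator, Section 3 states the results, and Section 4 gives a summary. All proofs are in the Appendix.

## 2. Model-free variable selection

### 2.1 Preambles

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent observations from
$$y=f^*(\mathbf x)+\epsilon,\qquad \mathbf x=(x_1,\dots,x_p)^T\in\mathcal X=[-1,1]^p,$$
where $p=p_n\ge2$. Write $\mathbf g^*=\nabla f^*$ and $\mathcal A^*=\{l:g_l^*\not\equiv0\}$.

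Pairs of observations receive the weights $w_{ij}=w(\mathbf x_i,\mathbf x_j)$, where $w(\mathbf x,\mathbf u)=\exp(-\|\mathbf x-\mathbf u\|^2/\tau^2)$ and $\tau=\tau_n>0$ is the bandwidth. For a function $\phi$ of an ordered pair of observations, put
$$\langle\phi\rangle=\frac{\sum_{i\ne j}w_{ij}\phi_{ij}}{\sum_{i\ne j}w_{ij}},\qquad \|\phi\|_w=\langle\phi^2\rangle^{1/2},\qquad \bar w=\frac{\sum_{i\ne j}w_{ij}}{n(n-1)}.$$
The first point of a pair is denoted by $\mathbf x$ and the second by $\mathbf u$. Functions of one point are evaluated at $\mathbf x$. We write $\Delta=\mathbf x-\mathbf u$, with coordinates $\Delta_l$, and use $\Delta y$, $\Delta f$ and $\Delta\epsilon$ for the corresponding differences.

### 2.2 Coefficient-based formulation

We use the kernel
$$K(\mathbf x,\mathbf u)=\exp\{-\|\mathbf x-\mathbf u\|^2/(2p)\}\in[e^{-2},1].$$
Its width $\sqrt p$ has the order of the median distance between observations. Let $\mathcal H_K$ be its RKHS, and let $\mathcal H_{\mathbf z}$ be the span of the functions $K_{\mathbf x_i}=K(\cdot,\mathbf x_i)$. For $h=\sum_i\alpha_iK_{\mathbf x_i}$, the coefficients are almost surely unique, and we set $J(h)=\sqrt n\|\boldsymbol\alpha\|_2$. With $\|h\|_n^2=n^{-1}\sum_ih(\mathbf x_i)^2$, the Cauchy–Schwarz inequality gives
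$$\|h\|_\infty\le\|h\|_K\le J(h),\qquad \|h\|_K^2=\sum_i\alpha_ih(\mathbf x_i)\le J(h)\|h\|_n.\tag{1}$$

The estimator $\hat{\mathbf g}$ of Yang, Lv and Wang, with penalty level $\lambda_n$ and penalty weights $\pi_l$, minimizes
$$\frac12\|\Delta y-\mathbf g^T\Delta\|_w^2+\Lambda\sum_{l=1}^p\pi_lJ(g_l),\qquad \Lambda=\frac{\lambda_n}{2\sqrt n\,\bar w},\tag{2}$$
over $\mathcal H_{\mathbf z}^p$. This is their objective (4) divided by $2\bar w$. Our results hold for any choice of minimizer.

Let $\widehat{\mathcal A}=\{l:\hat g_l\ne0\}$. The estimator is *selection consistent* if $P(\widehat{\mathcal A}=\mathcal A^*)\to1$. It is *consistent* if, in addition, $\sum_l\|\hat g_l-g_l^*\|_w\to0$ in probability.

A *distance-based tuning rule* consists of deterministic bandwidths $\tau_n$ and penalty levels $\lambda_n>0$ that are functions of the distances $\|\mathbf x_i-\mathbf x_j\|$. This includes every deterministic choice of $\lambda_n$ or of $\Lambda$.

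## 3. Asymptotic theory

We work under two assumptions, whose constants do not depend on $n$.

**Assumption A1.** The covariates have a positive density $\rho=\rho_n$ on $\mathcal X$ with $|\log\rho(\mathbf x)-\log\rho(\mathbf u)|\le L\|\mathbf x-\mathbf u\|_1$.

**Assumption A2.** The regression function is a fixed $C^2$ function of $x_1,\dots,x_{p_0}$, with $p_0\ge0$ and $\mathcal A^*=\{1,\dots,p_0\}$. Also, $E(\epsilon\mid\mathbf x)=0$ and $E(\epsilon^2\mid\mathbf x)\le\sigma^2$.

Assumption A1 permits strong dependence between informative and non-informative variables. Assumption A2 permits interactions of any fixed order. The lower bounds use only the *uniform design*, for which $L=0$.

**Theorem 1** *Suppose Assumptions A1 and A2 hold, and let $\tau=n^{-1/(50p)}$.*

*(a) If $p\log p=o(\log n)$, the minimizer of (2) with $\pi_l\equiv1$ and $\Lambda=\tau^{9/4}$ is consistent.*

*(b) Suppose $p=o(\log n)$. Take $\Lambda=n^{-1/20}$, and let $\tilde{\mathbf g}$ minimize (2) with $\pi_l\equiv1$. There is a sequence $t_n\to0$, depending only on $(p_n)$, such that the minimizer of (2) is consistent when $\pi_l=1$ if $\|\tilde g_l\|_w>t_n$ and $\pi_l=n$ otherwise.*

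Neither procedure uses $\rho$, $p_0$ or any other feature of the model. The next result shows that the condition in part (a) is sharp.

**Theorem 2** *Consider the uniform design, $\pi_l\equiv1$, and any distance-based tuning rule. Suppose $\log n=O(p\log p)$, and that either*

*(i) $p\le\frac14\log n$, or*

*(ii) $P(\lambda_n\ge n^c)\to1$ for some $c>0$.*

*Then there is a fixed polynomial $f^*$, possibly zero, for which the minimizer of (2) is not selection consistent. The errors can be taken independent of $\mathbf x$, with distribution $N(0,1)$ or $N(0,4)$.*

Case (i) places no restriction on the size of $\tau_n$ or $\lambda_n$, and it includes $n=\lceil p^{Cp}\rceil$ for every $C>0$. Case (ii) has no upper limit on $p$. It includes the levels $\lambda_n\ge n^{1/4}$ that Yang, Lv and Wang prescribe for Gaussian kernels.

The following identity gives an informal explanation. Put $\bar{\mathbf g}=\{\mathbf g(\mathbf x)+\mathbf g(\mathbf u)\}/2$. Symmetry of the weights implies
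$$\|\Delta y-\mathbf g^T\Delta\|_w^2=\|\Delta y-\bar{\mathbf g}^T\Delta\|_w^2+\tfrac14\|(\Delta\mathbf g)^T\Delta\|_w^2.$$
The last term is a roughness penalty built into the loss. When $f^*$ is curved, a non-informative component of $\mathbf g$ can reduce it, and only a sufficiently large $\Lambda$ keeps that component out. On the other hand, detecting interactions of every fixed order forces $\Lambda$ below every power of $1/p$. The two requirements are compatible only if $\tau$ is also below every power of $1/p$. The closest pairs in the sample resolve only scales of order $n^{-2/p}$, which leads to the threshold.

The built-in penalty also shrinks the informative components, and a further penalty cannot undo this.

**Theorem 3** *Consider the uniform design, independent $N(0,1)$ errors, and $f^*(\mathbf x)=x_1^2$. Let $w_{ij}=w_{ji}\ge0$, $i\ne j$, be any functions of $\mathbf x_1,\dots,\mathbf x_n$ that are not all zero and are unchanged when the variables are relabeled. Let $\hat{\mathbf g}$ minimize*
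$$\|\Delta y-\mathbf g^T\Delta\|_w^2+\Omega(\mathbf g)$$
*over a class $\mathcal G$, where $t\mathbf g\in\mathcal G$ and $\Omega(t\mathbf g)\le\Omega(\mathbf g)$ for all $\mathbf g\in\mathcal G$ and $0\le t\le1$. Both $\mathcal G$ and $\Omega:\mathcal G\to\mathbb R$ may depend on all the data and on $f^*$. Then, for all $n,p\ge2$,*
$$P\Big(\sum_{l=1}^p\|\hat g_l-g_l^*\|_w\ge2^{-15}n^{-16/p}\Big)\ge\frac1{24}.$$

Theorem 3 covers RKHS-norm, coefficient-based and folded concave penalties with any kernel. It allows cross-validated penalty levels, oracle penalty weights, and symmetrized nearest-neighbor pair weights. It also shows that the exponent in any polynomial rate for this error is at most of order $1/p$.

**Corollary 4** *(a) Some distance-based tuning rule makes (2) with $\pi_l\equiv1$ consistent for every model satisfying A1 and A2 if and only if $p\log p=o(\log n)$.*

*(b) Some estimator of the form in Theorem 3 is consistent for every such model if and only if $p=o(\log n)$.*

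## 4. Summary

For the models and the kernel studied here, the equally weighted group Lasso with distance-based tuning is consistent in dimensions up to $o(\log n/\log\log n)$. Adaptive weights raise the limit to $o(\log n)$, and no estimator covered by Theorem 3 goes further. The hard examples are sparse polynomials of independent uniform variables, so the limits reflect the pairwise loss and not the difficulty of the selection problem.

Theorem 2 does not treat other kernel widths or tuning that uses the responses. Theorem 3 does not treat pair weights that use the responses. Screening the variables before forming the weights, as Yang, Lv and Wang suggest, is therefore a possible way past both limits.

## Appendix A. Technical proofs

We abbreviate "with probability tending to one" to w.h.p. Constants $c,C>0$ do not depend on $n$ and may change between occurrences.

Let $E_\tau$ denote expectation when $(\mathbf x,\mathbf u)$ has density proportional to $w(\mathbf x,\mathbf u)\rho(\mathbf x)\rho(\mathbf u)$, with responses drawn from the model. Let $\nu$ be the resulting law of $\mathbf x$. The $L^2$ norms under $\nu$ and $\rho$ are $\|\cdot\|_\nu$ and $\|\cdot\|_\rho$.

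Since $w\le1$ and disjoint pairs are independent, every Hilbert-valued $\phi$ satisfies
$$E\|\bar w\langle\phi\rangle-(Ew)E_\tau\phi\|^2\le Cn^{-1}E\|\phi\|^2.\tag{3}$$
We also use the fact that, for nonincreasing $v\ge0$ and $|x|\le1$,
$$\int_0^1v\le\int_{-1}^1v(|x-u|)\,du\le2\int_0^1v.\tag{4}$$
For the uniform design, the pairs $(x_l,u_l)$ are i.i.d. under $E_\tau$. In that case $\nu=\nu_1^{\otimes p}$, where $\nu_1$ has an even density with values in $[1/4,1]$, by (4).

**Lemma 5** *Suppose A1 holds and $\tau\le1$. Let $\mathcal F_l$ be generated by $\mathbf x$ and $(u_k)_{k\ne l}$, and put $\chi_l=\exp\{-(1-|x_l|)^2/\tau^2\}$. Then*
$$E_\tau(|\Delta_l|^j\mid\mathcal F_l)\le C_j\tau^j,\qquad \operatorname{Var}_\tau(\Delta_l\mid\mathcal F_l)\ge c\tau^2,\qquad |E_\tau(\Delta_l\mid\mathcal F_l)|\le C\tau^2+C\tau\chi_l.$$
*Under $\nu$, any fixed number of coordinates have a joint density bounded above and below by positive constants. In particular, $E_\tau\chi_l\le C\tau$.*

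**Proof of Lemma 5:** The conditional density of $u_l$ is proportional to $e^{-(x_l-u_l)^2/\tau^2}\rho(\mathbf u)$. The second factor varies with $u_l$ by a ratio of at most $e^{2L}$. The density is therefore at most $C\tau^{-1}e^{-(x_l-u_l)^2/\tau^2}$, which gives the first two bounds.

Integration by parts writes $2\tau^{-2}E_\tau(\Delta_l\mid\mathcal F_l)$ as boundary terms of size at most $C\chi_l/\tau$, minus the conditional mean of $\partial_l\log\rho(\mathbf u)$. This gives the third bound.

Finally, given the remaining coordinates, the density of a fixed number of pairs $(x_l,u_l)$ is within constant factors of its value for the uniform design. ■

We say that a polynomial in $p$ variables has *size* at most $d$ if its degree and the sum of the absolute values of its coefficients are both at most $d$.

**Lemma 6** *Suppose A1 holds and $\log p=o(\log n)$. There is a deterministic function $B:\mathcal X\to[e^{-2},1]$ with the following properties.*

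*(a) For each $d$ there is $C$ such that, w.h.p., every polynomial $Q$ of size at most $d$ admits $h\in\mathcal H_{\mathbf z}$ with $J(h)\le p^C$ and $\|h-QB\|_\infty\le n^{-1/4}$. The function $h$ does not depend on the responses.*

*(b) For each $\eta>0$ there is $Q$, of size bounded in terms of $\eta$, with $\|QB-1\|_\infty\le\eta$.*

*(c) For the uniform design, any $\tau$ and any $d$, there is $Q$, of size bounded in terms of $d$, with $\|QB-1\|_\nu\le C_dp^{-d/2}$.*

**Proof of Lemma 6:** Put $\varepsilon=e^{-2L}/(4p)$. Each marginal density is at most $e^{2L}/2$, so $[-1+2\varepsilon,1-2\varepsilon]^p$ has probability at least $1/2$. Condition $\rho$ on this cube, and convolve each coordinate with a fixed smooth bump rescaled to $[-\varepsilon,\varepsilon]$. The resulting density $b$ is compactly supported in the interior of $\mathcal X$. By A1, we have $b\le C\rho$, and the derivatives of $b$ of order at most $d$ are bounded by $C_dp^d\rho$. Define $B(\mathbf x)=\int K(\mathbf x,\mathbf u)b(\mathbf u)\,d\mathbf u$.

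For smooth compactly supported $a$, integration by parts gives
$$x_l\int K(\mathbf x,\mathbf u)a(\mathbf u)\,d\mathbf u=\int K(\mathbf x,\mathbf u)(u_l-p\partial_l)a(\mathbf u)\,d\mathbf u.$$
Hence each monomial $Q$ of degree at most $d$ satisfies $QB=\int K_{\mathbf u}a(\mathbf u)\,d\mathbf u$ for some $a$ with $|a|\le p^C\rho$. The coefficients $\alpha_i=a(\mathbf x_i)/\{n\rho(\mathbf x_i)\}$ give $J(h)\le p^C$ and $E\|h-QB\|_K^2\le p^{2C}/n$. Chebyshev's inequality, a union bound over the monomials, and linearity prove (a).

Next let $z=\|\mathbf x-\mathbf u\|^2/(2p)\in[0,2]$, which has size at most 2 as a polynomial in $\mathbf x$. For $z_0\in[0,2]$, define
$$B_d=\int\sum_{j<d}\frac{(z_0-z)^j}{j!}\,b(\mathbf u)\,d\mathbf u,\qquad Q=e^{z_0}\sum_{j<d}(1-B_d)^j.$$
The size of $Q$ is bounded in terms of $d$, and
$$1-QB=(1-B_d)^d+(B_d-e^{z_0}B)\sum_{j<d}(1-B_d)^j.\tag{5}$$

For (b), take $z_0=0$. Then $|B_d-B|\le2^d/d!$, so $|1-B_d|\le0.9$ for large $d$. Thus (5) tends to zero as $d\to\infty$, uniformly in $\mathbf x$ and $p$.

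For (c), let $z_0$ be the mean of $z$ under $\nu\otimes\rho$. By Taylor's theorem and Jensen's inequality, (5) is at most $C_d\int|z-z_0|^db(\mathbf u)\,d\mathbf u$ in absolute value. Under $\nu\otimes\rho$, the variable $z$ is an average of $p$ independent bounded terms, so $E|z-z_0|^{2d}\le C_dp^{-d}$. Since $b\le C\rho$, part (c) follows. ■

**Proof of Theorem 1:** In both parts, $\tau\to0$, $\tau\ge n^{-1/100}$ and $\Lambda\ge n^{-1/20}$. Partition $\mathcal X$ into at most $(3/\tau)^p$ cubes of side at most $\tau$. Two observations fall in the same cube with probability at least $(\tau/3)^p$, and their weight is then at least $e^{-p}$. Hence $Ew\ge(\tau/9)^p=n^{-1/50-o(1)}$.

Apply (3) to the $O(p^2)$ functions
$$1,\quad K_{\mathbf x}\otimes K_{\mathbf x},\quad \Delta_k\Delta_lK_{\mathbf x}\otimes K_{\mathbf x},\quad \Delta y\,\Delta_lK_{\mathbf x},\quad g_l^*K_{\mathbf x},\quad (g_l^*)^2.$$
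W.h.p., all of them satisfy $\|\langle\phi\rangle-E_\tau\phi\|\le n^{-2/5}$. Also, $\|\Delta y\|_w^2\le n^{1/20}$ w.h.p., by Markov's inequality.

Consider any weights with $\pi_l=1$ on $\mathcal A^*$ and $\pi_l\in[1,\infty]$ elsewhere. Comparison with zero gives $\sum_lJ(\hat g_l)\le n^{1/10}$. On this ball, the linear and quadratic terms of the loss, and the quantities $\|g_l-g_l^*\|_w^2$, differ from their $E_\tau$ versions by $O(n^{-1/5})$.

Fix $\eta>0$. The Weierstrass theorem and Lemma 6(a,b) provide, w.h.p., a vector $\mathbf h$ supported on $\mathcal A^*$ with $\|h_l-g_l^*\|_\infty\le\eta$ and $J(h_l)\le p^{C(\eta)}$. Put $\mathcal L(\mathbf g)=E_\tau(\Delta f^*-\mathbf g^T\Delta)^2$. Taylor's theorem and Lemma 5 give $\mathcal L(\mathbf g^*)\le C\tau^4$. Comparison of $\hat{\mathbf g}$ with $\mathbf h$ then gives
$$\mathcal L(\hat{\mathbf g})\le C\big(\tau^4+\eta^2\tau^2+\Lambda p^{C(\eta)}+n^{-1/5}\big).$$
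The conditional variance bound in Lemma 5 shows that, for every $l$,
$$c\tau^2\|\hat g_l-g_l^*\|_\nu^2\le E_\tau\{(\hat{\mathbf g}-\mathbf g^*)^T\Delta\}^2\le2\mathcal L(\hat{\mathbf g})+2\mathcal L(\mathbf g^*).$$
The ratio $\Lambda p^{C(\eta)}/\tau^2$ equals $n^{-1/(200p)}p^{C(\eta)}$ in part (a), and is at most $n^{-3/100}p^{C(\eta)}$ in part (b). It tends to zero in both cases. Since $\eta$ is arbitrary,
$$\max_l\big(\|\hat g_l-g_l^*\|_\nu+\|\hat g_l-g_l^*\|_w\big)\to0\quad\text{in probability}.\tag{6}$$
By Lemma 5, $\|g_l^*\|_\nu\ge c$ for $l\in\mathcal A^*$. Thus $\|\hat g_l\|_w\ge c/2$ w.h.p. for these $l$, and it remains to exclude the others.

*Part (a).* We use the primal–dual witness argument of Wainwright (2009). Let $\check{\mathbf g}$ minimize (2) among vectors supported on $\mathcal A^*$. It satisfies (6). For $k\ne l$, conditioning on $\mathcal F_l$ in Lemma 5 gives $\|E_\tau(\Delta_k\Delta_l\mid\mathbf x)\|_\nu\le C\tau^{5/2}$. Therefore, w.h.p., for all $l\notin\mathcal A^*$ and all $h$ with $J(h)\le1$,
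$$|\langle(\Delta y-\check{\mathbf g}^T\Delta)h\Delta_l\rangle|\le C\tau^3+C\tau^{5/2}\sum_{k\le p_0}\|\check g_k-g_k^*\|_\nu+Cn^{-1/5}<\tau^{9/4}.$$
So $\check{\mathbf g}$ satisfies the optimality conditions for the unrestricted problem, strictly outside $\mathcal A^*$. All minimizers have the same residuals, and hence all of them vanish outside $\mathcal A^*$.

*Part (b).* For each integer $M$, the convergence (6) is uniform over the models with $p_0,L,\sigma,\|f^*\|_{C^2}\le M$. Indeed, by the Arzelà–Ascoli theorem, finitely many polynomials approximate all their partial derivatives within $\eta$. Choose increasing $n_M$ such that, for $n\ge n_M$ and all these models, $\max_l\|\tilde g_l-g_l^*\|_w<1/M$ with probability at least $1-1/M$. Put $t_n=1/M$ for $n_M\le n<n_{M+1}$.

Under any fixed model, w.h.p. $\pi_l=1$ exactly on $\mathcal A^*$, so (6) applies to the refitted estimator. If $\hat g_l\ne0$ for some $l\notin\mathcal A^*$, optimality gives
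$$n\Lambda J(\hat g_l)=\langle(\Delta y-\hat{\mathbf g}^T\Delta)\hat g_l\Delta_l\rangle\le2\|\Delta y\|_wJ(\hat g_l).$$
For large $n$ this contradicts $\|\Delta y\|_w^2\le n^{1/20}$. ■

We now prepare for Theorem 2. Until the end of its proof, the design is uniform and $\log n=O(p\log p)$, so that $p\to\infty$. We write $a\lesssim b$ if $a\le p^Cb$ w.h.p. for some constant $C$. We call $a$ *negligible* if $|a|\le p^{-A}$ w.h.p. for every constant $A$. Thus $O_P(1)\lesssim1$, $\log n\lesssim1$ and $n^{1/p}\lesssim1$.

The first lemma compares $\rho$ with $\nu$, although these measures may be nearly singular.

**Lemma 7** *For $p\ge4$, any $\tau$ and any $h\in\mathcal H_K$, we have $\|h\|_\rho^2\le e^3\|h\|_\nu\|h\|_K$.*

**Proof of Lemma 7:** The space $\mathcal H_K$ is the $p$-th tensor power of the univariate RKHS with orthonormal basis $\varphi_j(x)=e^{-x^2/(2p)}x^j/\sqrt{p^jj!}$, $j\ge0$. On the univariate space, define $\Sigma$ by $(h,\Sigma h)_K=\|h\|_{\nu_1}^2$, and put $q(h)=(h,\Sigma^{1/2}h)_K$.

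The operator $\Sigma$ has trace one and preserves parity. Its largest even eigenvalue satisfies $s_0\ge\|\varphi_0\|_{\nu_1}^2\ge1-1/p$. The odd eigenvalues sum to at most $1/p$. The remaining even eigenvalues sum to at most $\sum_{j\ge1}\|\varphi_{2j}\|_{\nu_1}^2\le p^{-2}$.

Decompose $h=ah_0+h_{\rm e}+h_{\rm o}$ orthogonally, where $h_0$ is the unit eigenvector for $s_0$, $h_{\rm e}$ is even and $h_{\rm o}$ is odd. The univariate uniform law $\rho_1$ satisfies $\rho_1\le2\nu_1$. Hence $\|h_{\rm e}\|_{\rho_1}^2\le2q(h_{\rm e})/p$ and $\|h_{\rm o}\|_{\rho_1}^2\le q(h_{\rm o})$. Since $\|h_0\|_\infty\le1$,
$$\|h\|_{\rho_1}^2\le\Big(|a|+\sqrt{2q(h_{\rm e})/p}\Big)^2+q(h_{\rm o})\le(s_0^{-1/2}+2/p)\,q(h)\le(1+3/p)\,q(h).$$
Inequalities between positive operators are preserved by tensor powers. Thus, on $\mathcal H_K$,
$$\|h\|_\rho^2\le e^3\big(h,(\Sigma^{\otimes p})^{1/2}h\big)_K\le e^3\|h\|_K\|h\|_\nu.\qquad■$$

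For an unordered pair $I=\{i,j\}$, write $r_I=\|\mathbf x_i-\mathbf x_j\|$ and $w_I=w_{ij}$. Put $W=\sum_Iw_I$, $\omega_I=w_I/W$ and $r_*=\min_Ir_I$. Two distinct pairs $I,I'$ are *linked* if they share an index, or if $|\mathbf x_i^T\mathbf x_{i'}|>p^{3/4}$ for some $i\in I$ and $i'\in I'$. Let $\beta$ be the sum of $\omega_I\omega_{I'}$ over all linked $(I,I')$.

**Lemma 8** *Suppose $p\le\frac14\log n$, and put $\theta=(2^p/n)^{1/2}$.*

*(a) We have $1/r_*\lesssim1$, and $\beta$ is negligible.*

*(b) Suppose $\|\omega\|_2$ is negligible. Then $1/\tau\lesssim1$. Moreover, every deterministic sequence of Hilbert-valued functions $\phi(\mathbf x,\mathbf u)$ with $\|\phi\|\le1$ satisfies $\|\langle\phi\rangle-E_\tau\phi\|\lesssim\|\omega\|_2+\theta$.*

**Proof of Lemma 8:** Let $\widehat N(r)=\#\{I:r_I\le r\}$ and $N(r)=E\widehat N(r)$. Applying (4) one coordinate at a time gives $E\{v(\|\Delta\|)\mid\mathbf x\}\le2^pEv(\|\Delta\|)$ for nonincreasing $v\ge0$. Hence
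$$E\sum_{|I\cap I'|=1}v(r_I)v(r_{I'})\le4\theta^2\Big(\int v\,dN\Big)^2.\tag{7}$$
In particular, a symmetric Hilbert-valued function $\psi$ of a pair with $\|\psi_I\|\le v(r_I)$ satisfies
$$E\Big\|\sum_I(\psi_I-E\psi_I)\Big\|^2\le E\sum_I\|\psi_I\|^2+4\theta^2\Big(\int v\,dN\Big)^2.\tag{8}$$

Define $r_0$ by $N(r_0)=1/p$. Then $r_*>r_0$ w.h.p. Since $N(r)\le n^2r^p$, it follows that $1/r_*\lesssim1$.

By (8), $P\{\widehat N(r)<N(r)/2\}\le4/N(r)+16\theta^2$. Sum this over the $O(\log n)$ radii at which $N=2^jp$, $j\ge0$. By monotonicity, w.h.p. $\widehat N\ge N/4$ wherever $N\ge p$. Consequently, w.h.p.,
$$N(r)\le p\widehat N(r)\quad\text{for all }r\ge r_*.\tag{9}$$

Take $v=1/\max(N,1/p)$, so that $\int v\,dN\le1+\log(pn^2)\lesssim1$. The weights decrease with distance, so (9) gives $\omega_I\le1/\widehat N(r_I)\le pv(r_I)$ w.h.p.

For disjoint $I,I'$, apply the same random coordinate signs to both points of $I'$. This preserves the joint law and both lengths. By Hoeffding's inequality, the two pairs are linked with probability at most $8e^{-\sqrt p/2}$, given their lengths. Together with (7) and Markov's inequality, this gives $\beta\lesssim\theta^2+e^{-\sqrt p/2}$, which proves (a).

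For (b), write $w(r)=e^{-r^2/\tau^2}$ and $G=Nw$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to the indicator of the convex set $\{(\mathbf x,\mathbf u,r)\in\mathcal X^2\times\mathbb R:\|\mathbf x-\mathbf u\|\le r\}$, this shows that $N$ is log-concave. So $G$ is log-concave, and hence unimodal.

By (9), $G(r_*)\le pw(r_*)$ w.h.p. If $G$ is nonincreasing on $[r_*,\infty)$, then
$$W=\sum_I\frac{G(r_I)}{N(r_I)}\le pw(r_*)\sum_Iv(r_I).$$
This has vanishing probability, because $\sum_Iv(r_I)\lesssim1$ and $w(r_*)/W\le\|\omega\|_2$ is negligible. Thus, w.h.p., $G$ is nondecreasing on $[0,r_*]$.

The density of the difference of two uniform points is nonincreasing along rays, so $N(r_*/2)\ge2^{-p}N(r_*)$. The inequality $G(r_*/2)\le G(r_*)$ then gives $r_*^2\le p\tau^2$. Hence $1/\tau\lesssim1$, and
$$\int_0^{r_0}w\,dN=G(r_0)+\int_0^{r_0}\frac{2r}{\tau^2}G(r)\,dr\le p(1+p)w(r_*)\lesssim W\|\omega\|_2.$$

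For $r\ge r_*$, (9) gives $Nw^2\le p\sum_Iw_I^2$. On $[r_0,r_*]$, we have $Nw^2=G^2/N\le p^3w(r_*)^2$. Therefore
$$\int_{r_0}^\infty w^2\,dN\le p^3\sum_Iw_I^2\int v\,dN\lesssim W^2\|\omega\|_2^2.$$

Symmetrize $\phi$, and apply (8) to $\psi_I=w_I\phi_I1\{r_I>r_0\}$ with the majorant $w$. The last two displays yield
$$\|W\langle\phi\rangle-(EW)E_\tau\phi\|\lesssim W\|\omega\|_2+\theta\,EW.$$
The choice $\phi=1$ shows that $|EW/W-1|\lesssim\|\omega\|_2+\theta$, and (b) follows. ■

The next result collects the constraints that selection consistency places on the tuning.

**Proposition 9** *Under the assumptions of Theorem 2, suppose that selection is consistent for every fixed polynomial, with both $N(0,1)$ and $N(0,4)$ errors. Then $\log p=o(\log n)$, and there is a possibly random $\zeta\ge n^{-1/2}$ with the following properties.*

*(P1) We have $1/\tau\lesssim1$, and $\Lambda$, $\zeta$ and $\zeta^{5/4}/\Lambda$ are negligible.*

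*(P2) Every deterministic sequence of Hilbert-valued $\phi(\mathbf x,\mathbf u)$ with $\sup\|\phi\|\lesssim1$ satisfies $\|\langle\phi\rangle-E_\tau\phi\|\lesssim\zeta$.*

*(P3) For $N(0,1)$ errors, w.h.p. $|\langle\Delta\epsilon\,h\Delta_l\rangle|\le\Lambda J(h)/2$ for all $h\in\mathcal H_{\mathbf z}$ and $l=1,2$.*

**Proof of Proposition 9:** Comparison with zero in (2) gives
$$\Lambda\sum_lJ(\hat g_l)\le\sum_l\langle\Delta y\,\hat g_l\Delta_l\rangle.\tag{10}$$
For a set $S$ of variables, write $f_S=\prod_{l\in S}x_l$.

*Case (i), lower bounds on $\Lambda$.* Let the $\epsilon_i$ be standard normal. For the responses $y_i=2\epsilon_i$, zero is a minimizer w.h.p. Its optimality conditions give (P3), simultaneously for all $l\le p$. Now
$$\langle\Delta\epsilon\,h\Delta_l\rangle=\sum_i\xi_i(h,l)\epsilon_i,\qquad \xi_i(h,l)=\frac12\sum_{j\ne i}\omega_{\{i,j\}}\{h(\mathbf x_i)+h(\mathbf x_j)\}(x_{il}-x_{jl}).$$
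For any $h$ and $l$ chosen from the covariates, it follows that
$$\|\xi(h,l)\|_2\le\Lambda J(h)\quad\text{w.h.p.}\tag{11}$$
Indeed, on covariates that violate (11), the inequality in (P3) fails with conditional probability at least $P(|\epsilon_1|>1/2)$.

We apply (11) twice. Put $V=p^{-1}\sum_I\omega_I^2r_I^2$. Take $h=n^{-1}\sum_iK_{\mathbf x_i}$, so that $J(h)=1$ and $e^{-2}\le h\le1$. Expanding the squares gives $p^{-1}\sum_l\|\xi(h,l)\|_2^2\ge2e^{-4}V-4\beta$. Choosing $l$ to maximize $\|\xi(h,l)\|_2$, we obtain
$$V\le C(\Lambda^2+\beta)\quad\text{w.h.p.}\tag{12}$$

Next, let $h_0$ and $h_l$ be the approximations of $B$ and $x_lB$ from Lemma 6(a). Put $\mu_i=\sum_{j\ne i}\omega_{\{i,j\}}$. Since $1/r_*\lesssim1$, w.h.p., for all $i$,
$$\sum_l\{x_{il}\xi_i(h_0,l)-\xi_i(h_l,l)\}=\frac12\sum_{j\ne i}\omega_{\{i,j\}}\big\{B(\mathbf x_j)\|\mathbf x_i-\mathbf x_j\|^2+O(pn^{-1/4})\big\}\ge\frac{r_*^2\mu_i}{20}.$$
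Applying (11) to the largest of these $2p$ vectors gives $\|\mu\|_2\lesssim\Lambda$. Since $\|\mu\|_2\ge\|\omega\|_2$ and $\sum_i\mu_i=2$,
$$\|\omega\|_2+n^{-1/2}\lesssim\Lambda.\tag{13}$$

*Case (i), upper bound on $\Lambda$.* Fix $k\ge2$. For $|S|=k$, let
$$T(S)=\sum_{l\in S}\|\langle\Delta f_S\,\Delta_lK_{\mathbf x}\rangle\|_K^2=\sum_{l\in S}\sum_{I,I'}\omega_I\omega_{I'}K_{II'}(\Delta f_S\Delta_l)_I(\Delta f_S\Delta_l)_{I'},$$
where $K_{II'}\in[0,1]$ is an average of four kernel values. Let $\overline T$ be the average of $T(S)$ over all such $S$. The terms with $I=I'$ contribute at most $4kV$ to $\overline T$, and the linked terms contribute at most $16k\beta$.

For the remaining terms, fix $l$ and expand $(\Delta f_S)_I(\Delta f_S)_{I'}$ into four signed products $\prod_{j\in S}a_j$. In each of them, $|a_j|\le1$ and $|\sum_{j\le p}a_j|\le p^{3/4}$. The power sum of order $s$ in $(a_j)_{j\ne l}$ is thus $O(p^{3s/4})$ for every $s\ge1$. By Newton's identities, the elementary symmetric polynomial of degree $k-1$ is $O(p^{3(k-1)/4})$. The average of the product over $S\ni l$ is therefore $O(p^{-(k-1)/4})$. With (12) and Lemma 8(a), this gives a constant $C_k$ such that
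$$\overline T\le C_k\big(\Lambda^2+p^{-(k-1)/4}\big)\quad\text{w.h.p.}$$

Now take $f^*=\delta f_{\{1,\dots,k\}}$ with $\delta^2=1/(16C_k)$ and standard normal errors. Correct selection, (10) and (P3) for all $l$ imply $\delta^2T(\{1,\dots,k\})\ge\Lambda^2/4$ w.h.p.

Relabeling the variables preserves the design law, the weights, the kernel matrix and $\Lambda$. Hence the proportion of sets $S$ with $T(S)\ge4C_k\Lambda^2$ tends to one in probability. It follows that $\overline T\ge2C_k\Lambda^2$, and so $\Lambda^2\le p^{-(k-1)/4}$, w.h.p. Since $k$ is arbitrary, $\Lambda$ is negligible.

By (13), Lemma 8(b) now applies, and we take $\zeta=\|\omega\|_2+\theta$. Finally, (13) gives
$$\zeta^{5/4}/\Lambda\lesssim\|\omega\|_2^{1/4}+(2^{5p}/n)^{1/8}.$$
This is negligible, because $2^{5p}\le n^{0.87}$.

*Case (ii).* Take $f^*=f_{\{1,\dots,k\}}$ and $l\le k$. Write $\|E_\tau(\Delta f^*\Delta_lK_{\mathbf x})\|_K^2$ as an expectation over two independent pairs. It splits into four terms, each of which factors over the coordinates.

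Every $j\le k$ with $j\ne l$ contributes a factor $E\{e^{-(x_j-x_j')^2/(2p)}a\,a'\}$, where $a$ is $x_j$ or $u_j$, and $a'$ is $x_j'$ or $u_j'$. Since $a$ and $a'$ are independent and centered, this factor is at most $2/p$ in absolute value. The squared norm is thus $O(p^{-(k-1)})$.

Correct selection, (10) and (3) now give, w.h.p.,
$$\tfrac12n^{c-1/2}\le\bar w\Lambda\le C_kp^{-(k-1)/2}Ew+O_P(n^{-1/2}).$$
The last term is of smaller order than the left side. Taking $k=2$ shows that $Ew\ge n^{c-1/2}$ eventually, so $\bar w/Ew\to1$ in probability by (3). As $k$ is arbitrary, $\Lambda$ is negligible. Since $\bar w\le1$, so is $n^{-1/2}$, which means that $\log p=o(\log n)$.

The bound $Ew\le\tau^p$ gives $1/\tau\le n^{1/(2p)}\lesssim1$. Take $\zeta=n^{-1/2}/Ew$. Then $\zeta/\Lambda\le4n^{-c}$ w.h.p., which proves (P1). Properties (P2) and (P3) follow from (3). ■

**Proof of Theorem 2:** Suppose the conclusion is false, so that Proposition 9 applies. Let $f^*=f(x_1)$ be any fixed nonconstant polynomial, with standard normal errors. W.h.p., $\hat{\mathbf g}=(g,0,\dots,0)^T$. Put $R=\Delta f-g\Delta_1$.

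*Step 1: consequences of optimality.* Compare $\hat{\mathbf g}$ with $(h,0,\dots,0)^T$, and use the optimality condition for the second variable. With (P3), we obtain, w.h.p. for all $h\in\mathcal H_{\mathbf z}$,
$$\|R\|_w^2+\Lambda J(g)\le\|\Delta f-h\Delta_1\|_w^2+3\Lambda J(h),\qquad |\langle Rh\Delta_2\rangle|\le\tfrac32\Lambda J(h).$$
The choice $h=0$ shows that $\|R\|_w$, $\|g\Delta_1\|_w$ and $\Lambda J(g)$ are bounded by a constant.

By Lemma 6(a,c) and (P2), for each $A$, every fixed polynomial is w.h.p. within $p^{-A}$ in $\|\cdot\|_w$ of some $h$ with $J(h)\lesssim1$. Since $\Lambda$ is negligible, for each fixed polynomial $\gamma(x_1)$,
$$\langle Rx_2\Delta_2\rangle\ \text{ is negligible},\qquad \|R\|_w^2\le\|\Delta f-\gamma\Delta_1\|_w^2+\text{negligible}.\tag{14}$$

*Step 2: $\zeta\|g\|_K$ is negligible.* Put $m_j(x_1)=E_\tau(\Delta_1^j\mid\mathbf x)$. We have $m_2\ge c\min(\tau^2,1)$, so $\sup(1/m_2)\lesssim1$. Apply (P2) to $\Delta_1^2K_{\mathbf x}\otimes K_{\mathbf x}$, and Chebyshev's inequality to the sample mean of $K_{\mathbf x}\otimes K_{\mathbf x}$. This gives
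$$\|g\|_\nu^2\lesssim1+\zeta\|g\|_K^2,\qquad \|g\|_n^2\lesssim\|g\|_\rho^2+\zeta\|g\|_K^2.$$
If $\zeta\|g\|_K^2\le1$, then $\zeta\|g\|_K\le\zeta^{1/2}$. Otherwise, these bounds and Lemma 7 give $\|g\|_n\lesssim\zeta^{1/4}\|g\|_K$. In that case (1) yields $\zeta\|g\|_K\lesssim\zeta^{5/4}J(g)\lesssim\zeta^{5/4}/\Lambda$. Both bounds are negligible by (P1).

*Step 3: a population inequality.* Let $g^0(x_1)=E_\tau(\Delta f\Delta_1\mid\mathbf x)/m_2$, which is bounded by $\|f'\|_\infty$. Let $\phi$ be deterministic, with $\sup|\phi|\lesssim1$ and $E_\tau(\phi\mid\mathbf x)=0$. By Step 2 and (P2), applied to $\phi K_{\mathbf x}$ and $\phi g^0$,
$$\langle(g-g^0)\phi\rangle\ \text{ is negligible}.\tag{15}$$

Put $R^0=\Delta f-g^0\Delta_1$ and $D(\gamma)^2=E_\tau\{(\gamma-g^0)^2m_2\}$. Use (15) with $\phi=R^0\Delta_1$, and expand both squares in (14) about $R^0$. With (P2), this gives
$$\|(g-g^0)\Delta_1\|_w\le D(\gamma)+\text{negligible}.$$

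Next define
$$\psi=\Delta_1\frac{m_1(x_1)}{m_2(x_1)}\,x_2m_1(x_2).$$
The function $\phi=\Delta_1(x_2\Delta_2-\psi)$ has conditional mean zero. By (14), (15) and (P2),
$$E_\tau(R^0x_2\Delta_2)=\langle(g-g^0)\Delta_1\psi\rangle+\text{negligible}.$$
Independence of the coordinates and symmetry in $(\mathbf x,\mathbf u)$ show that the left side equals $-\frac12E_\tau(g^0m_1)E_\tau m_2$. Apply the Cauchy–Schwarz inequality on the right, and (P2) to $\psi^2$. For every $f$, $\gamma$ and $A$, and all large $n$, we obtain the deterministic inequality
$$\tfrac12|E_\tau(g^0m_1)|\,E_\tau m_2\le D(\gamma)\big\{E_\tau(m_1^2/m_2)\,E_\tau m_1^2\big\}^{1/2}+p^{-A}.\tag{16}$$

*Step 4: no bandwidth satisfies (16).* All quantities in (16) are univariate, so we drop the coordinate index. Pass to a subsequence on which $\tau\to\tau_\infty\in[0,\infty]$.

Suppose $\tau_\infty=0$. Take $f(x)=x^2$ and $\gamma(x)=2x$, so that $g^0=2x-m_3/m_2$. By Lemma 5, $c\tau^2\le m_2\le C\tau^2$. Only the region $|\Delta|>1-|x|$ contributes to odd moments, so $|m_j|\le C\tau^j\chi^{1/2}$ for $j=1,3$. Since $E_\tau\chi\le C\tau$,
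$$D(\gamma)^2\le C\tau^5,\qquad E_\tau(m_1^2/m_2)\le C\tau,\qquad E_\tau m_1^2\le C\tau^3,$$
and $E_\tau(g^0m_1)=E_\tau m_2+O(\tau^3)$. Thus (16) gives $c\tau^4\le C\tau^{9/2}+p^{-A}$. For large $A$, this contradicts $\tau\to0$ and $1/\tau\lesssim1$.

Suppose $\tau_\infty>0$. Pass to the limit in (16), where $\tau_\infty=\infty$ corresponds to constant weights. The limiting $g^0$ is continuous, so $D(\gamma)$ can be made arbitrarily small. Hence $E_{\tau_\infty}(g^0m_1)=0$ for every polynomial $f$, trivially so for constants. With $\kappa=m_1/m_2$, symmetry rewrites this as
$$0=E_{\tau_\infty}\{\Delta f\,\Delta\,\kappa(x)\}=E_{\tau_\infty}\big[f(x)(x-u)\{\kappa(x)+\kappa(u)\}\big].$$
The continuous function $x\mapsto E_{\tau_\infty}[(x-u)\{\kappa(x)+\kappa(u)\}\mid x]$ must therefore vanish identically. But $\kappa$ is odd and is positive on $(0,1]$. At $x=0$ the function equals $-E_{\tau_\infty}\{u\kappa(u)\mid x=0\}<0$, a contradiction. ■

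**Proof of Theorem 3:** Put $\delta=\frac14n^{-4/p}$. A given pair has at least $p/2$ coordinates with $|\Delta_l|\le\delta$ with probability at most $2^p\delta^{p/2}=n^{-2}$. So, with probability at least $1/2$, no pair does. On that event,
$$\frac1p\sum_l\langle1\{|\Delta_l|>\delta\}\rangle\ge\frac12,$$
and at least a third of the summands are at least $1/4$. The variables are exchangeable, so
$$P\big(\langle\Delta_1^4\rangle\ge\delta^4/4\big)\ge1/6.\tag{17}$$

Let $a=\mathbf g^{*T}\Delta=2x_1\Delta_1$ and $b=(\hat{\mathbf g}-\mathbf g^*)^T\Delta$. The residual at the truth is $r=\Delta y-a=\Delta\epsilon-\Delta_1^2$. Symmetry of the weights gives $\langle a\Delta_1^2\rangle=\langle\Delta_1^4\rangle$.

Given the covariates, $E\|\Delta\epsilon\|_w^2=2$, so $\|\Delta\epsilon\|_w\le2$ with probability at least $1/2$. Reversing the signs of all errors shows that, with conditional probability at least $1/4$,
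$$\|\Delta\epsilon\|_w\le2\quad\text{and}\quad\langle a\Delta\epsilon\rangle\le0.\tag{18}$$

By the assumption on $\mathcal G$ and $\Omega$, the function $t\mapsto\|\Delta y-t\hat{\mathbf g}^T\Delta\|_w^2$ is minimized over $[0,1]$ at $t=1$. Hence $\langle(r-b)(a+b)\rangle\ge0$. On the event (18), this implies
$$\langle b(r-a)\rangle\ge-\langle ra\rangle\ge\langle\Delta_1^4\rangle.$$
On the same event, $\|r-a\|_w\le10$. Also, $\|b\|_w\le2\sum_l\|\hat g_l-g_l^*\|_w$. By (17) and the Cauchy–Schwarz inequality, with probability at least $1/24$,
$$\sum_l\|\hat g_l-g_l^*\|_w\ge\frac{\delta^4}{80}\ge2^{-15}n^{-16/p}.\qquad■$$

**Proof of Corollary 4:** Sufficiency in both parts is Theorem 1. If $p\ge c\log n$ along a subsequence, the bound in Theorem 3 stays away from zero. This proves necessity in (b).

If $p\log p\ne o(\log n)$, pass to a subsequence on which $\log n=O(p\log p)$. Along a further subsequence, either $p>\frac14\log n$ or $p\le\frac14\log n$. Theorem 3 rules out consistency in the first case. Theorem 2, whose proof applies along any subsequence, rules it out in the second. ■
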